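\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{Vapnik-Chervonenkis Dimension of Axis-Parallel Cuts\\ on Curves and Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the $d$ coordinates of an observation are successive values of a curve, an axis-parallel cut compares the curve with a threshold at one instant. We ask how many curves such cuts can shatter if any two of the curves cross at most $s$ times. For large $d$ and $s$ we determine this number to within one; for unlimited $d$ it is $\log_2s+2\log_2\log_2s+O(1)$.\\
We then show that polynomials of degree $s$ cannot reach this value: for them, the coefficient of $\log_2\log_2s$ lies between $3/2$ and $19/10$. The upper bound comes from an estimate that is uniform in the degree: a level in an arrangement of $n$ polynomial graphs of degree $s$ has $O(sn^{9/5})$ vertices.
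\end{abstract}

\end{frontmatter}

\section{Introduction}

The VC dimension \cite{VC} of a family of sets is the size of the largest sample on which the family realizes every labelling. It governs distribution-free risk bounds in classification (see \cite{DGL}). For the axis-parallel cuts of $\R^d$, which are the elementary splits of CART \cite{CART}, Gey \cite{Gey} showed that it equals
\begin{equation}\label{eq:gey}
\max\left\{n\ ;\ \binom{n}{\lfloor n/2\rfloor}\leq d\right\}.
\end{equation}
Leboeuf, LeBlanc and Marchand \cite{LLM1,LLM2} extended the formula to two-sided cuts, and gave bounds for trees and for categorical features.

These results put no constraint between the coordinates. Yet a large $d$ often comes from sampling a curve, such as a spectrum or a growth curve, and refining the grid should then not increase the complexity for ever. Since cuts only see how the curves are ordered at each instant, the natural regularity parameter is the number $s$ of times two curves may cross. What replaces \eqref{eq:gey} under this constraint? And do polynomials of degree $s$, the standard example of such curves, attain the answer? We have not found these questions in the literature. Theorem~\ref{th:curves} answers the first to within one, and Theorem~\ref{th:poly} answers the second in the negative.

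The closest earlier work is geometric. Shattered curves form a kind of Venn diagram, and our necessary condition on $s$ is the analogue of a count made by Gr\"unbaum \cite{Gru} for closed curves. The middle binomial coefficient and symmetric chains appear in the study of monotone Venn diagrams \cite{BR,GKS}. The second question leads to levels in arrangements of $n$ curves. For \emph{fixed} $s$, a level has $O(n^{2-1/(2s)})$ vertices by a result of Chan \cite{Chan}, and Sharir and Zahl \cite{SZ} obtained $O(n^{5/3}\,\mathrm{polylog}\,n)$ for algebraic curves of \emph{fixed} degree. In our problem $s$ is exponential in $n$, and in that range we know of no earlier bound better than the trivial $O(sn^2)$. Theorem~\ref{th:level} gives $O(sn^{9/5})$ for polynomials of every degree.

\section{Reminder about VC Dimension and Crossings}

Logarithms are in base $2$, and all implied constants are absolute. Let
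$$\A_d=\left\{\{x\in\R^d\ ;\ x^i\leq a\}\ ;\ i=1,\ldots,d,\ a\in\R\right\}.$$
A finite set is \emph{shattered} by a family of sets if each of its subsets is its intersection with a member of the family.

\begin{definition}[\textbf{VC dimension on curves}]
The number of \emph{crossings} of $x,y\in\R^d$ is the number of sign changes of $(x^1-y^1,\ldots,x^d-y^d)$, zeros being ignored. We denote by $V(d,s)$ the largest number of points of $\R^d$ that are shattered by $\A_d$ and cross pairwise at most $s$ times, and we set $V(\infty,s)=\max_dV(d,s)$.\\
We denote by $V_{\rm pol}(s)$ the largest number of real polynomials of degree at most $s$ that are shattered by the sets $\{p\ ;\ p(t)\leq a\}$, $(t,a)\in\R^2$.
\end{definition}

\noindent For example, $V(d,s)$ is given by \eqref{eq:gey} when $s\geq d-1$. Sampling polynomials at increasing times shows that $V_{\rm pol}(s)\leq V(\infty,s)$.

We write orderings as words, from the lowest element to the highest. A \emph{prefix} is the set of letters of an initial segment, possibly empty. Exchanging the letters in positions $l$ and $l+1$ is called a \emph{swap}; it changes only the prefix of size $l$.

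\section{VC Dimension of axis-parallel cuts on curves}

There are two counting obstructions, one for $d$ and one for $s$. Asymptotically there is no other, and there is no trade-off between the two.

\begin{theorem}\label{th:curves}
Let $d,s\geq2$ and
$$\nu(d,s)=\max\left\{n\ ;\ \binom{n}{\lfloor n/2\rfloor}\leq d\ \text{ and }\ 2^n-n-1\leq s\binom n2\right\}.$$
Then $V(d,s)\leq\nu(d,s)$. Conversely, there is a sequence $\delta_n=O(\log n/n)$ such that, for $n$ large, $V(d,s)\geq n$ as soon as
\begin{equation}\label{eq:suff}
d\geq(1+\delta_n)\binom{n}{\lfloor n/2\rfloor}\quad\text{and}\quad s\binom n2\geq(1+\delta_n)2^n.
\end{equation}
In particular $V(d,s)\geq\nu(d,s)-1$ when $\min(d,s)$ is large, and
$$V(d,s)=\min\left\{\log d+\tfrac12\log\log d\ ,\ \log s+2\log\log s\right\}+O(1).$$
\end{theorem}

\noindent\textbf{Remark}: Up to an additive constant, regularity therefore has no effect until $s$ falls below $d/(\log d)^{3/2}$.\\

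The construction uses a list of orderings that meets both obstructions exactly, provided crossings are counted in total and not pair by pair. It follows the symmetric chain recursion of \cite{BTK}, keeping track of swaps.

\begin{lemma}\label{lem:tour}
For every $m\geq1$ there is a sequence of $2^m-m-1$ swaps on $m$ letters along which $\binom{m}{\lfloor m/2\rfloor}$ orderings can be marked, so that every set of letters is a prefix of a marked ordering.
\end{lemma}

\begin{proof}
Let $A$ be a word of $k\geq0$ distinct letters and $Z$ a set of $m$ other letters. Let $\F(A,Z)$ be the family of unions of a prefix of $A$ and a subset of $Z$. Let $\mu(k,m)$ be the number of its members of size $\lfloor(k+m)/2\rfloor$, and put
$$\tau(k,m)=(k+1)2^m-(k+m+1).$$
A \emph{tour} of $(A,Z)$ is a sequence of $\tau(k,m)$ swaps leading from an ordering of the form $xAU$, with $x\in Z$, to one of the form $AU'$, together with at most $\mu(k,m)$ marked orderings whose prefixes include $\F(A,Z)$. By renaming the letters of $Z$, either end of a tour can be prescribed. We show by induction on $m$ that tours exist; the lemma is the case $k=0$.

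For $m=1$, move $x$ through $A$ and mark $xA$ and $Ax$, which coincide if $k=0$. Let $m\geq2$, start from $xAU$, and put $Z'=Z\setminus\{x\}$. Run a tour of $(xA,Z')$ backwards. It ends at an ordering $yxAU_1$ with $y\in Z'$. If $k=0$ we are done, because $\F(x,Z')$ consists of all subsets of $Z$, $\tau(1,m-1)=\tau(0,m)$ and $\mu(1,m-1)=\mu(0,m)$.

Otherwise write $A=aA'$. Moving $x$ to the end and $a$ to the front takes $k+m-1$ swaps and gives $a\,(yA'U_1)\,x$. Run a tour of $(A',Z')$ inside the parentheses. It ends at $aA'U_2x$, which has the required form. The number of swaps is
$$\tau(k+1,m-1)+(k+m-1)+\tau(k-1,m-1)=\tau(k,m).$$
Finally, $\F(A,Z)$ is the disjoint union of $\F(xA,Z')$ and $\{\{a\}\cup B\ ;\ B\in\F(A',Z')\}$. Hence the marks of the two tours suffice, and there are at most $\mu(k+1,m-1)+\mu(k-1,m-1)=\mu(k,m)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:curves}]
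Take $n$ shattered points crossing pairwise at most $s$ times. For each $i$, order them lexicographically by $(x^i,\ldots,x^d,x^{i-1},\ldots,x^1)$. This way of breaking ties adds no crossing, and every subset is a prefix of one of the $d$ orderings. Counting prefixes of size $\lfloor n/2\rfloor$ gives the condition on $d$, as in \cite{Gey}. Now pass from each ordering to the next by swapping, once each, the pairs on which they disagree. This takes at most $s\binom n2$ swaps in all, so $2^n\leq n+1+s\binom n2$. Thus $V(d,s)\leq\nu(d,s)$.\\

Let $n$ be large, $r=\lceil8\log n\rceil$ and $m=n-r$. Split $n$ letters into a set $Q$ of size $r$ and a set $Z$ of size $m$. For each $S\subset Q$, form a block of orderings as follows. Take the marked orderings of Lemma~\ref{lem:tour} on $Z$, with the letters renamed by a uniform random permutation, chosen independently for each $S$. Put $S$ before them and $Q\setminus S$ after them, in a fixed order. Concatenate the $2^r$ blocks, and let the $i$-th coordinate of a letter be its rank in the $i$-th ordering. The resulting $n$ points are shattered. By Stirling's formula, the number of coordinates is
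$$2^r\binom{m}{\lfloor m/2\rfloor}=\left(1+O(r/n)\right)\binom{n}{\lfloor n/2\rfloor},$$
and the last coordinate can be repeated if $d$ is larger.

Each pair crosses at most $2^r$ times between blocks. A pair meeting $Q$ never crosses inside a block. For a pair in $Z$, the numbers of crossings inside the blocks are independent, lie in $[0,2^m]$, and have mean at most $2^m/\binom m2$. By Hoeffding's inequality, their sum exceeds $2^n/\binom m2+2^n/n^3$ with probability at most $\exp(-2^{r+1}/n^6)\leq\exp(-2n^2)$. So, for some choice of the permutations, every pair crosses at most
$$2^n\Big/\binom m2+\frac{2^n}{n^3}+2^r=\left(1+O(r/n)\right)2^n\Big/\binom n2$$
times. This proves that \eqref{eq:suff} is sufficient.\\

Both $\binom{n}{\lfloor n/2\rfloor}$ and $2^n/\binom n2$ are multiplied by $1/2+o(1)$ when $n$ decreases by one. Hence $n=\nu(d,s)-1$ satisfies \eqref{eq:suff} when it is large. The last formula follows, since these two quantities have orders $2^n/\sqrt n$ and $2^n/n^2$.
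\end{proof}

\section{VC Dimension of axis-parallel cuts on polynomials}

Two polynomials of degree $s$ can cross $s$ times, so one might expect $V_{\rm pol}(s)$ to stay within a constant of $V(\infty,s)$. In fact the difference has exact order $\log\log s$.

\begin{theorem}\label{th:poly}
For all large $s$,
$$\log s+\frac32\log\log s\ \leq\ V_{\rm pol}(s)\ \leq\ \log s+\frac{19}{10}\log\log s+O(1).$$
\end{theorem}

\noindent\textbf{Remark}: We do not determine the coefficient of $\log\log s$. The proof of the lower bound ties it to the halving line problem: an upper bound with coefficient $3/2$ would imply that $m$ points of the plane have at most $m^{1+o(1)}$ halving lines.\\

The upper bound rests on the fact that most subsets have size close to $n/2$, so that the crossings creating them must take place near the median. General curves can concentrate almost all their crossings there. We show that polynomials cannot.

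Let $p_1,\ldots,p_n$ be real polynomials of degree at most $s$, with $s\geq1$. They are in \emph{general position} if the real roots of the differences $p_i-p_j$, $i<j$, are simple, no two differences share a real root, and any $s+1$ or fewer of the $p_i$ are linearly independent. Such families are dense. A \emph{crossing} is now a pair $(t,\{i,j\})$ with $i\neq j$ and $p_i(t)=p_j(t)$. Its \emph{level} is $l$ if it swaps the positions $l$ and $l+1$ in the vertical ordering of the graphs.

\begin{theorem}\label{th:level}
Let $p_1,\ldots,p_n$ have degree at most $s$ and be in general position. For all integers $1\leq k<n$ and $w\geq1$, the number of crossings whose level $l$ satisfies $|l-k|<w$ is
$$O\left(s\,n^{9/5}w^{1/5}\right).$$
\end{theorem}

\noindent\textbf{Remark}: In particular the lower envelope has $O(sn^{9/5})$ breakpoints. For continuous functions meeting pairwise at most $s$ times, with $s\geq n$, it can have $\Omega(sn^2)$ breakpoints \cite{RS,SA}. So, for $n$ large, the longest Davenport-Schinzel sequences of order $s\geq n$ are not realized by polynomials of degree $s$.\\

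As in \cite{SZ}, which builds on \cite{AS,ESZ}, we lift the graphs to $\R^3$ by their slopes and apply the polynomial partitioning of Guth and Katz \cite{GK}, in order to cut them into pieces that cross at most once. We conclude with the inequality of Chan \cite{Chan}. A recursion inside the cells would cost a factor $s$ in every cell. We therefore use a single partition, whose degree in $t$ is proportional to $s$, and control the crossings inside its cells by the next lemma. Its proof combines P\'olya's generalization of Rolle's theorem \cite{Pol} with random sampling in the manner of \cite{CS}. In both lemmas below, the $p_i$ are as in Theorem~\ref{th:level}.

A \emph{run} is a pair $(\{i,j\},I)$, where $i\neq j$ and $I$ is a nonempty open interval. It is \emph{alive} at the times $t\in I$, and it \emph{contains} the crossings $(t,\{i,j\})$ with $t\in I$.

\begin{lemma}\label{lem:runs}
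Let $\rho\geq2$ be an integer. Consider $R$ runs such that runs with the same pair of indices have disjoint intervals. Assume that, at any time, each index belongs to at most $\Delta=n/\rho^4$ runs that are alive. Then the number $Y$ of crossings contained in these runs satisfies
$$Y\leq8\rho R+8n^2s/\rho.$$
\end{lemma}

\begin{proof}
If $\rho>s$, then $Y\leq sR\leq\rho R$. If $n<\rho^4$, there is no run. So assume that $\rho\leq s$ and $\rho^4\leq n$. The Wronskian of any $k\leq\rho$ of the $p_i$ is then a nonzero polynomial of degree at most $ks$.

Write $Z(f,J)$ for the number of distinct zeros of $f$ in an interval $J$. For polynomials $g_1,\ldots,g_{\rho-1},f$, put $W_0=1$ and $W_k=W(g_1,\ldots,g_k)$. Recall the classical identity
$$\left(\frac{W(g_1,\ldots,g_{k-1},f)}{W_k}\right)'=\frac{W_{k-1}\,W(g_1,\ldots,g_k,f)}{W_k^2}.$$
We call $W_1,\ldots,W_{\rho-1}$ the \emph{initial Wronskians} of the list $(g_1,\ldots,g_{\rho-1})$. If none of them vanishes on $J$, then $\rho-1$ applications of Rolle's theorem give
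\begin{equation}\label{eq:rolle}
Z(f,J)\leq\rho-1+Z\left(W(g_1,\ldots,g_{\rho-1},f),J\right).
\end{equation}

Draw a uniform list $S=(\sigma_1,\ldots,\sigma_\rho)$ of distinct indices, and let $W_S$ be the Wronskian of the corresponding polynomials. A run is \emph{sampled} if both its indices are in $S$. This has probability
$$q=\frac{\rho(\rho-1)}{n(n-1)}\geq\frac{\rho^2}{2n^2},$$
so the number $R_S$ of sampled runs has mean $qR$. One of the $Y$ crossings is \emph{captured} if its run is sampled and no other sampled run is alive at its time. Given that its run is sampled, the expected number of other sampled runs alive at that time is at most
$$2\Delta\frac\rho n+\frac{n\Delta}{2}\left(\frac\rho n\right)^2=\frac2{\rho^3}+\frac1{2\rho^2}\leq\frac12.$$
Hence the number $Y_S$ of captured crossings satisfies $\E Y_S\geq qY/2$.

Let $S^b$ be the list $S$ with $\sigma_b$ deleted. Call $(b,t)$ \emph{bad} if $t$ is a root of an initial Wronskian of $S^b$ and some run alive at $t$ joins $\sigma_b$ to an index of $S^b$. Given $S^b$, there are at most $\rho^2s/2$ such roots, and $\sigma_b$ is uniform among at least $n/2$ indices. So the number $B$ of bad pairs satisfies
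$$\E B\leq\rho\cdot\frac{\rho^2s}{2}\cdot\frac{2\rho\Delta}{n}=s.$$

The endpoints of the sampled runs divide the union of their intervals into at most $4R_S$ parts, each a point or an open interval. On each part, the set of sampled runs that are alive is constant. Let $J$ be a part on which exactly one is alive, with indices $\sigma_a,\sigma_b$. Every root $t\in J$ of an initial Wronskian of $S^b$ gives a bad pair $(b,t)$. If there are $B_J$ such roots, they split $J$ into at most $B_J+1$ intervals. On each of these, apply \eqref{eq:rolle} to the list $S^b$ and to $f=p_{\sigma_b}-p_{\sigma_a}$. Since $\sigma_a$ occurs in $S^b$, the last Wronskian is $\pm W_S$. Therefore $J$ carries at most $\rho(B_J+1)+Z(W_S,J)$ captured crossings. The parts are disjoint, so
$$Y_S\leq\rho(B+4R_S)+\rho s.$$
Taking expectations gives $qY/2\leq4\rho qR+2\rho s$, and the lemma follows.
\end{proof}

A \emph{piece} is the graph of one of the $p_i$ over an open interval.

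\begin{lemma}\label{lem:cut}
Let $X$ be a set of crossings and $\rho\geq2$ an integer. One can cut the graphs into $O(\rho^4ns)$ pieces and discard at most
$$|X|/5+O\left(n^2s/\rho+\rho^4ns\right)$$
elements of $X$, so that each remaining element lies on two pieces that have no other crossing with each other.
\end{lemma}

\begin{proof}
We may assume that $|X|\geq s$, since otherwise all of $X$ can be discarded. Let $\gamma_i(t)=(t,p_i(t),p_i'(t))$, a curve in the space with coordinates $(t,y,z)$. Represent $(t,\{i,j\})\in X$, with $i<j$, by the point $\gamma_i(t)$. Let $D$ be a power of $2$, to be chosen below.\\

\noindent\emph{The partition.} Choose $s-1$ times, none of them the time of a crossing, that divide $\R^3$ into $s$ open slabs with at most $2|X|/s$ representatives each. We define nonzero polynomials $f_h(t,y,z)$ for $h=1,\ldots,3\log D$. The \emph{cells of stage $h$} are the $s2^h$ sets obtained by choosing a slab and a nonzero sign for each of $f_1,\ldots,f_h$. Put $e_h=\lceil2^{h/3}\rceil$. There are $e_h^3s>s2^{h-1}$ monomials $t^ay^bz^c$ with $a<e_hs$ and $b,c<e_h$. Apply the ham sandwich theorem for finite sets after embedding $\R^3$ by the nonconstant ones. It gives a nonzero combination $f_h$ of the monomials such that $\{f_h>0\}$ and $\{f_h<0\}$ each contain at most half of the representatives of every cell of stage $h-1$. From now on, \emph{cell} means a cell of the last stage. Each cell contains at most $2|X|/(sD^3)$ representatives.

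We have $\sum_he_h=O(D)$ and $\sum_he_h^2=O(D^2)$, and every $(\partial_z^kf_h)\circ\gamma_i$ has degree less than $3e_hs$. Cut each $\gamma_i$ at the slab boundaries and at the roots of those $f_h\circ\gamma_i$ that are not identically zero. This gives at most $C_0nDs$ open \emph{arcs} in all, where $C_0\geq1$ is absolute. An arc that meets a cell is contained in it. Let $D$ be the least power of $2$ with $D^2\geq10C_0\rho^4$.

Call a cell \emph{heavy} if it contains more than $n/\rho^4$ arcs, and \emph{light} otherwise. There are at most $C_0Ds\rho^4$ heavy cells. Together they contain at most $2C_0\rho^4|X|/D^2\leq|X|/5$ representatives.\\

\noindent\emph{The pieces.} Cut the graph of $p_i$ at the slab boundaries and at the roots of all those $(\partial_z^kf_h)\circ\gamma_i$, $0\leq k<e_h$, that are not identically zero. This gives $O(nD^2s)=O(\rho^4ns)$ pieces. On a piece, the signs of all the $(\partial_z^kf_h)\circ\gamma_i$, in $\{-1,0,1\}$, are constant. They form the \emph{code} of the piece.

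We use the argument of Thom's lemma (see \cite{CR}). Let $g$ be a polynomial in one variable, let $z\neq z'$, and let $\epsilon_k,\epsilon_k'$ be the signs of $g^{(k)}(z),g^{(k)}(z')$. If $\epsilon_l=\epsilon_l'$ for all $l\geq k$, then $g^{(k)}$ has constant sign between $z$ and $z'$. This follows by downward induction on $k$, since a function whose derivative has constant sign is monotone. There are two consequences.
\begin{itemize}
\item[(a)] If $k$ is the largest index with $\epsilon_k\neq\epsilon_k'$, then $\epsilon_{k+1}\neq0$ and $z-z'$ has the sign of $\epsilon_{k+1}(\epsilon_k-\epsilon_k')$.
\item[(b)] If all the signs agree and $\epsilon_0=0$, then $g$ is the zero polynomial.
\end{itemize}
At a crossing $(t,\{i,j\})$, apply this to $g=f_h(t,p_i(t),\cdot)$, $z=p_i'(t)$ and $z'=p_j'(t)$. If two pieces have different codes, then by (a) the sign of $p_i'-p_j'$ is the same at all their crossings. But this sign alternates at consecutive roots of $p_i-p_j$. So \emph{two pieces with different codes cross at most once}.\\

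\noindent\emph{The discarded crossings.} We discard the crossings located at a cut point of one of their two graphs; there are $O(\rho^4ns)$ of them. We also discard the crossings of $X$ between pieces with the same code, which are of three kinds.

First, some $f_h$ may have sign $0$ in the common code. By (b), all the $\partial_z^kf_h$ then have sign $0$ in that code, so they vanish identically along both curves. Hence $y-p_i(t)$ and $y-p_j(t)$ divide $f_h$. Fewer than $e_h$ indices have this property, so there are at most $\sum_he_h^2s=O(\rho^4s)$ such crossings.

Otherwise $\gamma_i(t)$ and $\gamma_j(t)$ lie in the same cell. This cell is heavy for at most $|X|/5$ crossings of $X$.

It remains to treat the light cells. For any two arcs of different curves that lie in the same light cell and overlap in time, define a run by their indices and their common time interval. At a given time a curve is on at most one arc, so these runs satisfy the assumptions of Lemma~\ref{lem:runs}. Their number is $R\leq C_0nDs\cdot n/\rho^4=O(n^2s/\rho^2)$. They therefore contain $O(n^2s/\rho)$ crossings, and these include all the crossings of the third kind.
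\end{proof}

\begin{proof}[Proof of Theorem \ref{th:level}]
Let $T_i$ be the number of crossings whose level $l$ satisfies $|l-k|<i$. It is constant for $i\geq n$, so $T_i/i^{1/5}$ attains its maximum over $i\geq1$ at some $w\leq n$. It suffices to prove the bound for this $w$. Note that
\begin{equation}\label{eq:doubling}
T_{2w}\leq2^{1/5}T_w\leq1.15\,T_w.
\end{equation}
Apply Lemma~\ref{lem:cut} to the crossings counted by $T_{2w}$, with $\rho=\lceil2(n/w)^{1/5}\rceil$. Let $N$ be the number of pieces and $E$ the number of discarded crossings.

Let $w\leq i<2w$, and call \emph{window} the set of positions between $k-i+1$ and $k+i$. Both graphs of a crossing counted by $T_i$ are in the window. A graph enters the window only at a crossing of level $k\pm i$, and there are $T_{i+1}-T_i$ of those. Two pieces come to be together in the window only when one of them enters it or begins, possibly at $-\infty$. Each such event creates at most $2i$ pairs of pieces. Each pair accounts for at most one crossing that was not discarded. This gives Chan's inequality in the form
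$$T_w-E\leq T_i-E\leq2i\,(T_{i+1}-T_i+N)\leq4w\,(T_{i+1}-T_i+N).$$
Averaging over $w\leq i<2w$ and using \eqref{eq:doubling}, we get $T_w-E\leq0.6\,T_w+4wN$. Moreover $E\leq0.23\,T_w+O(n^2s/\rho+\rho^4ns)$, by Lemma~\ref{lem:cut} and \eqref{eq:doubling}. Hence
\[
0.17\,T_w=O\left(n^2s/\rho+\rho^4nsw\right)=O\left(sn^{9/5}w^{1/5}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Let $n$ polynomials of degree at most $s$ be shattered. Raising the thresholds slightly makes all the inequalities strict, so we may perturb the polynomials into general position. By Chebyshev's inequality, at least $\frac342^n$ subsets have size within $\sqrt n$ of $n/2$. Each of them is either a prefix of the ordering near $t=-\infty$, or is created by a crossing whose level is its size. Theorem~\ref{th:level}, with $k=\lfloor n/2\rfloor$ and $w=\lceil\sqrt n\rceil+1$, gives
$$\tfrac34\,2^n\leq n+1+O\left(sn^{19/10}\right).$$
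The upper bound follows by taking logarithms.\\

For the lower bound, say that a family of $n$ lines $u\mapsto c+uc'$, with $c,c'\in\R^n$, \emph{shows} a set of indices if, at some $u>0$, the lines of this set are strictly below all the others. Several families can be glued into polynomials by the one-variable case of Viro's patchworking \cite{Viro}. Given $c_0,\ldots,c_{2L-1}\in\R^n$ and $\varepsilon>0$, let $P(t)=\sum_lc_l\,\varepsilon^{l^2}t^l$. For $u>0$ and $0\leq k\leq2L-2$,
$$u^{-k}\varepsilon^{k(k+1)}P\left(u\varepsilon^{-2k-1}\right)=\sum_lc_l\,u^{l-k}\varepsilon^{(l-k)(l-k-1)}\ \xrightarrow[\varepsilon\to0]{}\ c_k+uc_{k+1}.$$
So, if the $L$ families $c_{2j}+uc_{2j+1}$ together show every subset, then the $n$ coordinates of $P$ are shattered for $\varepsilon$ small. They have degree less than $2L$.

T\'oth \cite{Toth} proved, in dual form, that there is $\kappa>0$ such that, for all large even $m$, some $m$ lines in general position have at least $me^{\kappa\sqrt{\log m}}$ crossings of level $m/2$. Let $n$ be large, $m=2\lfloor n^{1/3}\rfloor$ and $b=\lfloor n/m\rfloor$. Translate these lines so that they all cross in $u>0$. Replace each by a bundle of $b$ very close parallel lines, and add $n-mb$ lines far above. Near a crossing of level $m/2$, the new family shows the union of the $m/2-1$ lower bundles with the $i$ lowest lines of one crossing bundle and the $j$ lowest lines of the other, for all $1\leq i,j<b$. Such a set determines the two bundles that it splits, hence the crossing. So, for each $k$ with $|k-n/2|\leq b/3$, the family shows at least
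$$\frac b2\,me^{\kappa\sqrt{\log m}}\geq n\log^3n$$
sets of size $k$.

Take $M=\lceil2^n/(n^{3/2}\log n)\rceil$ copies of this family, with independent uniform permutations of the indices. Since $\binom nk\leq2^n/\sqrt n$, a given set whose size is in the above range is shown by no copy with probability at most $\exp(-\log^2n)$. By Hoeffding's inequality, the sets of other sizes form a proportion $\exp(-\Omega(n^{1/3}))$ of all sets. Hence some choice of the permutations misses at most $2^n/n^2\leq M$ sets. Each missed set is shown by one more family, made of horizontal lines. We may thus take $L\leq2M$, which gives $n$ shattered polynomials of degree less than $4M$.

Finally, for $n=\lceil\log s+\frac32\log\log s\rceil$ we have $2^n\leq2sn^{3/2}$, so that $4M\leq s$ when $s$ is large. This proves the lower bound.
\end{proof}

\end{document}
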